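\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dom}{\operatorname{Dom}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}

\title[Exact worst-case empirical variance]{The exact worst-case variance of empirical averages under a singular-value gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, at every time $t$, the largest variance that the empirical average of a unit-variance observable can have along a stationary Markov process with singular-value gap $\gamma$. With $x=\gamma t$, it equals
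\[
2x^{-2}\max\{1-\cos x,\ x-1+e^{-x}\}.
\]
A deterministic rotation is extremal up to $x=2.922\ldots$, and reversible processes are extremal afterwards. The previous bounds, due to Chatterjee and Xu, were $4/x$ and $2/x+4/x^2$.

We also prove a lower bound at each fixed time: the worst-case variance of any process is at least one fifth of that of the rotation with the same gap. Near its periods the rotation is exactly the best process. Finally, we obtain the optimal constant for arbitrary subspaces of observables, and the exact upper bound for Markov chains with $\gamma\le1$ run for at least $4/\gamma$ steps.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and motivation}
Consider a jointly measurable, time-homogeneous Markov process $(X_t)_{t\ge0}$ started from an invariant probability measure $\mu$. We assume that its semigroup $(P_t)$ is strongly continuous on complex $L^2(\mu)$, and call the generator $L$. The inner product is $\ip fg=\int\bar fg\,d\mu$, and $L^2_0(\mu)$ is the space of functions of mean zero. The empirical average of $g\in L^2_0(\mu)$ and its variance are
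\[
\mu_tg=\frac1t\int_0^tg(X_s)\,ds,\qquad \Var_\mu(\mu_tg)=\E_\mu|\mu_tg|^2 .
\]
To a subspace $V\subset L^2_0(\mu)$ we attach its \emph{singular-value gap} and its worst-case standard deviation,
\[
\gamma_V=\inf_{0\ne f\in V\cap\Dom(L)}\frac{\|Lf\|}{\|f\|},\qquad
\Delta^V_t=\sup_{g\in V,\ \|g\|=1}\sqrt{\Var_\mu(\mu_tg)} .
\]
The letter $V$ is omitted when $V=L^2_0(\mu)$.

Following Chatterjee's work on finite chains \cite{Cha}, Xu \cite[Theorem 1]{Xu} proved that, for $U=L(V\cap\Dom(L))$,
\begin{equation}\label{xu}
(\Delta^U_t)^2\le\frac4{\gamma_Vt},\qquad
\sup_{s\in[t,2t]}\Delta_s^{U+V}\ge\frac1{\frac32\gamma_Vt+3},
\end{equation}
and that one may take $U=V=L^2_0(\mu)$ when $\gamma>0$. These inequalities identify $1/\gamma$ as the time scale of averaging. We ask how large and how small $\Delta_t$ can be for a given value of $\gamma t$. The answers involve the two functions
\[
\rho(x)=\frac{2(1-\cos x)}{x^2},\qquad \psi(x)=\frac{2(x-1+e^{-x})}{x^2}.
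\]

\begin{example}[Rotation and reversible processes]\label{ex}
Let $X_t=X_0+\gamma t$ on $\mathbb R/2\pi\mathbb Z$, with the uniform measure. The gap is $\gamma$, and the mode $e^{ij\theta}$ has empirical variance $\rho(j\gamma t)$. Since $|\sin ju|\le|j\sin u|$, we get $\Delta_t^2=\rho(\gamma t)$.

For a reversible process with gap $\gamma$, the spectral theorem gives $\Delta_t^2=\psi(\gamma t)$, because $\psi(x)=2\int_0^1(1-s)e^{-sx}ds$ is decreasing.
\end{example}

The two curves cross once, at $x_*=2.922\ldots$, and $\rho$ is the larger one before the crossing (Lemma \ref{cross}).

\subsection{Main results}
Our first theorem concerns closed subspaces $K$ that are invariant under every $P_t$. The main case is $K=L^2_0(\mu)$.

\begin{theorem}\label{main}
Let $K\ne\{0\}$ be a closed invariant subspace of $L^2_0(\mu)$ with $\gamma_K>0$. Let $t>0$ and $x=\gamma_Kt$.
\begin{enumerate}
\item[(i)] $(\Delta^K_t)^2\le\max\{\rho(x),\psi(x)\}$.
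\item[(ii)] $(\Delta^K_t)^2\ge\rho(x)/5$. If $|x-2\pi j|\le1$ for some integer $j\ge1$, then $(\Delta_t^K)^2\ge\rho(x)$.
\item[(iii)] There is $s\in[t,t+2\pi/\gamma_K]$ such that $\displaystyle\Delta^K_s\ge\frac2{\gamma_Ks+2}$.
\end{enumerate}
\end{theorem}

By Example \ref{ex}, the bound (i) is attained for every value of $x$. In particular, from time $x_*/\gamma$ on, no process has a larger worst-case variance than a reversible process with the same singular-value gap. This statement fails at every earlier time.

Part (ii) needs no supremum over times, and its second bound is attained. In (iii), both the numerator $2$ and the length $2\pi/\gamma_K$ are optimal. As $x\to\infty$, part (iii) improves the lower bound in \eqref{xu} by a factor of three.

Without invariance we have the following strengthening of \eqref{xu}.

\begin{theorem}\label{local}
Let $V\subset L^2_0(\mu)$ be a subspace with $0<\gamma_V<\infty$, and let $U=L(V\cap\Dom(L))$. For all $t,\ell>0$,
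\[
\text{\rm(i)}\quad(\Delta_t^U)^2\le\frac{2(1-e^{-\gamma_Vt})}{\gamma_Vt},
\qquad\quad
\text{\rm(ii)}\quad\sup_{s\in[t,t+\ell]}\Delta_s^V\ge\frac{2\ell}{(2t+\ell)(2+\gamma_V\ell)}.
\]
\end{theorem}

The constant $2$ in (i) is optimal. For $\ell=t$, part (ii) is the lower bound in \eqref{xu} with $V$ in place of $U+V$. Xu raised the question of whether both spaces are needed there. Thus $U$ can be dropped, while Example \ref{needV} shows that $V$ cannot.

For a stationary Markov chain with transition operator $P$, on any state space, define $\gamma$ and $\Delta_n$ using $L=P-I$ and $\mu_ng=n^{-1}\sum_{j=0}^{n-1}g(X_j)$.

\begin{theorem}\label{discrete}
If $0<\gamma\le1$ and $n\ge4/\gamma$, then
\[
\Delta_n^2\le\frac{2-\gamma}{\gamma n}-\frac{2(1-\gamma)\bigl(1-(1-\gamma)^n\bigr)}{\gamma^2n^2}.
\]
Equality holds for the chain $Pg=(1-\gamma)g+\gamma\int g\,d\mu$.
\end{theorem}

We do not claim that the factor $1/5$ in Theorem \ref{main}(ii) or the threshold $4$ in Theorem \ref{discrete} is optimal.

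\subsubsection{Outline}
Section \ref{s:local} proves Theorem \ref{local}. Theorem \ref{main}(i) is proved in section \ref{s:upper}. The main step is to decompose the \emph{reciprocal} of an analytic function, which reduces the operator inequality to an inequality in one real variable. Section \ref{s:lower} proves the lower bounds, section \ref{s:disc} treats chains, and section \ref{s:sharp} discusses sharpness. Section \ref{s:cheeger} gives an application to the Cheeger constant. Two elementary computations are in the appendix.

\subsection{Related literature}
The closest results are \eqref{xu} and its predecessor \cite[Theorem 1.2]{Cha}, which includes $\Delta_n^2\le4/(\gamma n)$ for finite chains. Xu extended the latter to general state spaces. He also proved $\Delta_t^2\le2/x+4/x^2$ with $x=\gamma t$ \cite[Theorem 3 and Remark 2]{Xu}. This has the right leading term, but improves on the trivial bound $1$ only for $x>1+\sqrt5$. The bound $\Delta_t^2\le2/x$ is stated in \cite[Section 3]{EL24}, and Xu reports that he could not locate a proof. It follows from Theorem \ref{local}(i). For reversible chains the formula in Theorem \ref{discrete} is known; see \cite{Rud}.

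Eberle and L\"orler \cite{EL26} compare $1/\gamma$ with the relaxation time of the averaged semigroup, and relate the ordinary relaxation time to the gap of the two-point motion. Huang and Li \cite{HL} and Zhu \cite{Zhu} prove Bernstein inequalities for bounded observables under a singular-value gap. These results do not give the extremal variance.

Our hypotheses say that a half-plane and the exterior of a disc are both spectral sets for $-L$ on $K$. General theorems on the intersection of two such sets lose a constant factor \cite{BBC,CG}, so they do not give Theorem \ref{main}(i). We use instead a sum of terms, each of which is nonnegative by one of the two hypotheses. This idea is in the spirit of Agler's decompositions \cite{Ag}, and removing a pole from a reciprocal is modelled on the classical Julia--Nevanlinna reduction. The proof of Theorem \ref{main}(ii) uses Mirman's argument for operators with numerical range in a triangle \cite{Mir}. The use of the Poisson equation and of an average over a time window in Theorem \ref{local} follows \cite{Cha,Xu}.

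\section{Singular-value gap and extremal empirical variance}

Write $\cV_g(t)=t^2\Var_\mu(\mu_tg)$. The Markov property gives $\E_\mu[\overline{g(X_s)}h(X_t)]=\ip g{P_{t-s}h}$ for $s\le t$. Hence, for $g,h\in L^2_0(\mu)$,
\begin{gather}
\cV_g(t)=2\Re\int_0^t(t-s)\ip g{P_sg}\,ds,\label{var}\\
\Bigl|\int_0^t\ip g{P_sh}\,ds\Bigr|=\bigl|\E_\mu[\,\overline{t\mu_tg}\;h(X_t)]\bigr|\le\sqrt{\cV_g(t)}\,\|h\|.\label{cs}
\end{gather}

\subsection{Local singular-value gap}\label{s:local}
In this subsection we abbreviate $\gamma_V$ to $\gamma$.

\begin{proof}[Proof of Theorem \ref{local}(i)]
Let $g=-Lf$ with $f\in V\cap\Dom(L)$ and $\|g\|=1$, and write $\cV=\cV_g$. Integrating \eqref{var} by parts, and differentiating it, gives respectively
\[
\cV(t)=2t\Re\ip gf-2\Re\int_0^t\ip g{P_sf}\,ds,\qquad
\cV'(t)=2\Re\int_0^t\ip g{P_sg}\,ds.
\]
Put $h=g-\gamma f$. Since $\gamma\|f\|\le1$, we have $2\gamma\Re\ip gf\le2-\|h\|^2$. By \eqref{cs},
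\[
\cV'+\gamma\cV\le2t-t\|h\|^2+2\sqrt{\cV}\,\|h\|\le2t+\cV/t .
\]
So $W=\cV/t$ satisfies $W'+\gamma W\le2$ and $W(0+)=0$. Therefore $W(t)\le2(1-e^{-\gamma t})/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(ii)]
Call the supremum $m$. Take a unit vector $f\in V\cap\Dom(L)$ with $\|Lf\|\le\gamma+\varepsilon$. For $s\in[t,t+\ell]$, apply \eqref{cs} to the pairs $(f,Lf)$ and $(f,f)$:
\[
|1-\ip f{P_sf}|\le(\gamma+\varepsilon)ms,\qquad\Bigl|\int_0^s\ip f{P_rf}\,dr\Bigr|\le ms.
\]
Integrate the first inequality over $[t,t+\ell]$ and use the second at both endpoints. This gives
\[
\ell\le(2t+\ell)m+\tfrac12(\gamma+\varepsilon)\ell(2t+\ell)m .
\]
Now let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Upper bound in Theorem \ref{main}}\label{s:upper}
Let $\cA$ be the algebra of functions that are holomorphic in $\Re z>0$ and continuous on $\{\Re z\ge0\}\cup\{\infty\}$. We use von Neumann's inequality in the following form; see \cite[Section 7.1]{Haa}. If $-A$ generates a strongly continuous contraction semigroup on a Hilbert space, there is a unital homomorphism $q\mapsto q(A)$ on $\cA$ with $\|q(A)\|\le\sup|q|$. It sends the Laplace transform of $w\in L^1(0,\infty)$ to $\int_0^\infty w(s)e^{-sA}ds$.

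We need two consequences. First, if $q$ and $zq$ lie in $\cA$, then $q(A)$ maps into $\Dom(A)$ and $Aq(A)=(zq)(A)$, as one sees by factoring out $(1+z)^{-1}$. Second, for $q\in\cA$,
\begin{equation}\label{vn}
\Re q\ge c\ \text{ on }i\mathbb R\quad\Longrightarrow\quad\Re\ip g{q(A)g}\ge c\|g\|^2 .
\end{equation}
Indeed, the maximum principle gives $\|e^{-s(q(A)-c)}\|\le1$ for $s\ge0$, and we differentiate at $s=0$.

Let $L_K$ be the generator of the semigroup restricted to $K$, and put
\[
\varphi(z)=\int_0^1(1-s)e^{-sz}\,ds=\frac{z-1+e^{-z}}{z^2}.
\]
Then $\psi=2\varphi$, and \eqref{var} reads
\begin{equation}\label{varphi}
\Var_\mu(\mu_tg)=2\Re\ip g{\varphi(-tL_K)g},\qquad g\in K.
\end{equation}

\subsubsection{Reduction to a scalar inequality}
Fix $x>0$ and define
\[
k=\varphi(x)\in(0,\tfrac12),\qquad p(z)=k-\varphi(z),\qquad\alpha=-\frac1{2x\varphi'(x)}>0 .
\]
For real $v$,
\begin{equation}\label{piv}
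p(iv)=k-\frac{1-\cos v}{v^2}+i\,\frac{v-\sin v}{v^2}.
\end{equation}
The imaginary part has the sign of $v$, and $p(0)<0<p(\infty)$. So the boundary values of $p$ avoid the origin and wind once around it. By the argument principle, $x$ is the only zero of $p$ in the closed right half-plane, and it is simple.

\begin{proposition}\label{cert}
Suppose that there is $B\ge\alpha$ such that
\begin{equation}\label{scalar}
\Re\frac1{p(iv)}\ge B\,\frac{v^2-x^2}{v^2+x^2}\qquad\text{for all }v\in\mathbb R.
\end{equation}
Then $(\Delta_t^K)^2\le\psi(x)$ whenever $\gamma_Kt=x$.
\end{proposition}

\begin{proof}
Define $q$ by
\begin{equation}\label{decomp}
\frac1{p(z)}=\alpha\,\frac{z+x}{z-x}+(B-\alpha)\frac{z-x}{z+x}+q(z).
\end{equation}
The residue of $1/p$ at $x$ is $2x\alpha$, so $q\in\cA$. Both fractions on the right have real part $(v^2-x^2)/(v^2+x^2)$ at $z=iv$. Hence $\Re q\ge0$ on $i\mathbb R$.

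Let $A=-tL_K$ and $g\in K$, and set
\[
h=p(A)g,\qquad f_1=\Bigl(\frac p{z-x}\Bigr)(A)g,\qquad f_2=\Bigl(\frac p{z+x}\Bigr)(A)g .
\]
Then $f_1,f_2\in\Dom(A)$ and $h=(A-x)f_1=(A+x)f_2$. Multiplying \eqref{decomp} by $p$ gives
\[
g=\alpha(A+x)f_1+(B-\alpha)(A-x)f_2+q(A)h .
\]
Pair this with $h$:
\[
\Re\ip gh=\alpha\bigl(\|Af_1\|^2-x^2\|f_1\|^2\bigr)+(B-\alpha)\bigl(\|Af_2\|^2-x^2\|f_2\|^2\bigr)+\Re\ip h{q(A)h}.
\]
The first two terms are nonnegative by the definition of $\gamma_K$, and the third by \eqref{vn}. Thus $\Re\ip g{\varphi(A)g}\le k\|g\|^2$, and \eqref{varphi} finishes the proof.
\end{proof}

\subsubsection{The reversible regime}
If $|Q|>1$ and $|\zeta|=1$, then $1/(Q-\zeta)$ lies on the circle with centre $\bar Q/(|Q|^2-1)$ and radius $1/(|Q|^2-1)$. Therefore
\begin{equation}\label{circle}
\Re\frac1{Q-\zeta}\le\frac{1+\Re Q}{|Q|^2-1}.
\end{equation}

\begin{proposition}\label{large}
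For every $x\ge x_*$ there is $B\ge\alpha$ satisfying \eqref{scalar}.
\end{proposition}

\begin{proof}
By Lemma \ref{cross}, $x>2.92$. Put
\[
\xi=v^2,\qquad\kappa=kx^2=x-1+e^{-x},\qquad\tau=-x^3\varphi'(x)=x-2+(x+2)e^{-x},
\]
so that $\alpha=x^2/(2\tau)$. We have $1/p(iv)=-\xi/(Q-e^{-iv})$, where $Q=1-k\xi-iv$ and $|Q|^2-1=\xi(k^2\xi+1-2k)$. By \eqref{circle}, and by continuity at $v=0$,
\begin{equation}\label{envelope}
\Re\frac1{p(iv)}\ge\frac{k\xi-2}{k^2\xi+1-2k}=\frac{\xi-2/k}{\xi+x^2}\,\Theta(\xi),
\qquad\Theta(\xi)=\frac{k(\xi+x^2)}{k^2\xi+1-2k}.
\end{equation}
The function $\Theta$ is positive and increasing on $[0,\infty)$. Indeed, monotonicity amounts to $(\kappa+1)^2\le x^2+1$, which is the inequality $x\le\sinh x$.

\emph{Case 1: $\kappa\ge2$.} Here $2/k\le x^2$, so \eqref{envelope} gives \eqref{scalar} with $B=\Theta(x^2)$. Since $x\le\kappa+1$,
\[
B=\frac{2\kappa x^2}{\kappa^2-2\kappa+x^2}\ge\frac{2\kappa x^2}{2\kappa^2+1}\ge\frac{x^2}{\kappa+1/4}.
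\]
The function $2\tau-\kappa=x-3+(2x+3)e^{-x}$ increases for $x\ge2.92$ and exceeds $0.39$ at $2.92$. Hence $B\ge\alpha$.

\emph{Case 2: $\kappa<2$.} This forces $2.92<x<2.95$, so $\kappa\ge1.97$ and $k\le0.232$. Lemma \ref{window} provides $B\in[\alpha,4]$ for which \eqref{scalar} holds when $\xi\le2x^2$. For $\xi\ge2x^2$, note that $x^2<2/k<2x^2$. So $(\xi-2/k)/(\xi-x^2)$ is positive and increasing, and evaluation at $\xi=2x^2$ gives
\[
\frac{\xi-2/k}{\xi-x^2}\,\Theta(\xi)\ge\frac6{(\kappa-1)^{-1}+2k}\ge\frac6{1.031+0.464}>4\ge B .
\]
Together with \eqref{envelope}, this proves \eqref{scalar} for $\xi\ge2x^2$.
\end{proof}

Propositions \ref{cert} and \ref{large} prove Theorem \ref{main}(i) for $x\ge x_*$.

\subsubsection{The rotation regime}
At $x=x_*$ the bound just proved equals $\rho(x_*)$. We propagate it backwards in time. Let
\[
\chi(v)=-v\rho'(v)=\frac{4(1-\cos v)}{v^2}-\frac{2\sin v}v,
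\qquad c(v)=\frac{v\chi'(v)}{\chi(v)}\quad(0<v<2\pi).
\]

\begin{lemma}\label{tangent}
For $0<w\le\pi$ and $v\ge0$, we have $\chi(v)+c(w)\rho(v)\le\chi(w)+c(w)\rho(w)$.
\end{lemma}

\begin{proof}
With $u=v/2$ we have $\chi(v)=2u^{-2}\sin u\,(\sin u-u\cos u)$. We use Euler's product for the sine and the Bessel product
\[
\sin u-u\cos u=\frac{u^3}3\prod_j\Bigl(1-\frac{u^2}{u_j^2}\Bigr),
\]
where the $u_j>\pi$ are the positive solutions of $\tan u=u$ \cite[\S15.41]{Wat}. They give $\chi(v)=\frac{v^2}6\prod_j(1-v^2/v_j^2)$ with all $v_j\ge2\pi$. On $(0,2\pi)$ it follows that $\chi>0$ and that
\[
c(v)=2-\sum_j\frac{2v^2}{v_j^2-v^2}
\]
is decreasing. The derivative of $\chi+c(w)\rho$ there is $(c(v)-c(w))\chi(v)/v$. So its maximum over $[0,2\pi]$ is at $w$.

For $v\ge2\pi$ we have $\chi(v)\le2/\pi^2+1/\pi<8/\pi^2=\chi(\pi)$ and $\rho(v)\le1/\pi^2<\rho(\pi)$. Also $c(w)\ge c(\pi)=\pi^2/4-2>0$. So the value at $v$ is below the value at $\pi$.
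\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) for $x<x_*$]
Let $g\in K$ be a unit vector. Bochner's theorem, applied to the covariance of $g(X_s)$, gives a probability measure $\nu$ on $[0,\infty)$ with
\[
\Var_\mu(\mu_sg)=\int\rho(\omega s)\,\nu(d\omega)\qquad\text{for all }s>0.
\]
Put $y(s)=\Var_\mu(\mu_sg)-\rho(\gamma_Ks)$ and $T=x_*/\gamma_K$. Since $\chi$ is bounded, we may differentiate under the integral. For $0<s\le T$, Lemma \ref{tangent} gives
\[
-sy'(s)=\int\chi(\omega s)\,\nu(d\omega)-\chi(\gamma_Ks)\le-c(\gamma_Ks)\,y(s).
\]
Thus $y(s)\exp\bigl(-\int_t^sc(\gamma_Kr)\,dr/r\bigr)$ is nondecreasing on $[t,T]$. We have already shown that $y(T)\le0$, so $y(t)\le0$.
\end{proof}

\subsection{Lower bounds in Theorem \ref{main}}\label{s:lower}
Rescale time so that $\gamma_K=1$. In this subsection we write $\Delta_t$ for $\Delta_t^K$, and note that $\Delta_t\le1$. By \cite[Lemma 2]{Xu}, a positive gap on a closed invariant subspace makes $A=-L_K$ a bijection from its domain onto $K$. Its inverse $G$ has norm $1$. Write
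\[
G=R+iH\quad\text{with $R,H$ self-adjoint},\qquad\eta=\|R\| .
\]
Then $\|H\|\le1$, and $R\ge0$ because $\Re\ip f{Af}\ge0$. The first lemma shows that a small variance forces $R$ to be small.

\begin{lemma}\label{eta}
For every $t>0$, we have $2\eta(1-\Delta_t^2)\le t\Delta_t^2$.
\end{lemma}

\begin{proof}
For a unit vector $g\in K$ let $h_s=\int_0^sP_rg\,dr=G(g-P_sg)$. By \eqref{var},
\[
\frac d{ds}\bigl(\cV_g(s)-\|h_s\|^2\bigr)=2\Re\ip{g-P_sg}{h_s}=2\|R^{1/2}(g-P_sg)\|^2 .
\]
Integrate and use Jensen's inequality. With $m=h_t/t$, this gives
\[
\Delta_t^2\ge\|m\|^2+\frac2t\|R^{1/2}(g-m)\|^2.
\]
By Cauchy--Schwarz,
\[
\|R^{1/2}g\|\le\sqrt\eta\,\|m\|+\|R^{1/2}(g-m)\|\le\sqrt{\eta+t/2}\;\Delta_t .
\]
Taking the supremum over $g$ yields $\eta\le(\eta+t/2)\Delta_t^2$.
\end{proof}

Next we expand the variance about a rotation.

\begin{lemma}\label{taylor}
Let $\lambda\ne0$ be real and $\zeta=e^{it/\lambda}$. Define $\Omega\in\cA$ by
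\[
\Omega(z)=\zeta(1-it/\lambda)-1-(t/\lambda)^2\zeta\,\varphi\bigl(t(z+i/\lambda)\bigr).
\]
For a unit vector $g\in K$, with $Z=G-i\lambda$,
\[
\tfrac12\cV_g(t)=\Re\Bigl[\lambda^2(1-\zeta)+\bigl(t(1+\zeta)-2i\lambda(1-\zeta)\bigr)\ip g{Zg}+\ip{Z^*g}{\Omega(A)Zg}\Bigr].
\]
\end{lemma}

\begin{proof}
Put $u=1/z$ and $w=t(z+i/\lambda)$. Then $e^{-tz}=\zeta(1-w+w^2\varphi(w))$ and $u^2w^2=-(t/\lambda)^2(u-i\lambda)^2$. Substituting in $t^2\varphi(tz)=tu-u^2+u^2e^{-tz}$, we find
\[
t^2\varphi(tz)=it\lambda+\lambda^2(1-\zeta)+\bigl(t(1+\zeta)-2i\lambda(1-\zeta)\bigr)(u-i\lambda)+(u-i\lambda)^2\Omega(z).
\]
This identity holds with $A$ and $G$ in place of $z$ and $u$. To see this, multiply it by $z^2/(1+z)^2$, apply the functional calculus, and cancel the injective operator $(A(1+A)^{-1})^2$. Now use \eqref{varphi}.
\end{proof}

\subsubsection{A fixed time}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
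Let $\theta$ be the least real number such that $R+H\le\theta$ and $R-H\le\theta$. The operators $E_0=R$ and $E_\pm=(\theta-R\pm H)/2$ are nonnegative, their sum is $\theta$, and $G=E_0+iE_+-iE_-$. Hence
\[
|\ip f{Gg}|\le\sum_j\|E_j^{1/2}f\|\,\|E_j^{1/2}g\|\le\theta\|f\|\|g\| ,
\]
so $\varepsilon=\theta-1\ge0$. Suppose that $\theta$ is in the spectrum of $R+H$. We will apply Lemma \ref{taylor} with $\lambda=1$. Otherwise $\theta$ is in the spectrum of $R-H$, and the same calculation works with $\lambda=-1$ and all scalar coefficients conjugated.

Choose unit vectors $g_n$ with $(R+H-\theta)g_n\to0$ and $\ip{g_n}{Rg_n}\to r\in[0,\eta]$. Since $H\le1$, we have $\varepsilon\le r$. For $Z=G-i$,
\[
Zg_n=Rg_n-i(R-\varepsilon)g_n+o(1),\qquad Z^*g_n=Rg_n+i(R-\varepsilon)g_n+o(1).
\]
Thus $\ip{g_n}{Zg_n}\to r-i(r-\varepsilon)$. Both vectors have squared norm
\[
2\|Rg_n\|^2-2\varepsilon r+\varepsilon^2+o(1)\le2\eta r+o(1).
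\]
Since $|\varphi|\le1/2$ in the right half-plane and $e^{it}(1-it)-1=\int_0^tse^{is}ds$,
\[
\|\Omega(A)\|\le\Lambda:=\min\{t^2,\ t^2/2+t+|1-e^{it}|\}.
\]
Set
\[
w=\tfrac12t^2\Delta_t^2,\quad w_0=1-\cos t,\quad a=t(1+\cos t)-2\sin t,\quad b=2w_0-t\sin t .
\]
In the limit, Lemma \ref{taylor} gives $w\ge w_0+ar-b(r-\varepsilon)-2\eta\Lambda r$. With $b_+=\max\{b,0\}$, this and Lemma \ref{eta} yield
\begin{equation}\label{key}
w_0-w\le r\,(b_+-a+2\eta\Lambda),\qquad\eta t\,(1-2w/t^2)\le w .
\end{equation}
The two claims to be proved are $w\ge w_0$ near the periods, and $w\ge w_0/5$ in general.

\emph{Near a period.} Suppose that $|t-2\pi j|\le1$ with $j\ge1$, and that $w<w_0$. Then
\[
t>5,\qquad w_0\le0.46,\qquad|\sin t|\le0.85,\qquad|1-e^{it}|\le1.
\]
The second inequality in \eqref{key} gives $\eta t\le0.48$, so $2\eta\Lambda\le0.48t+1.2$. On the other hand,
\[
a\ge1.54t-1.7,\qquad a-b=t(1+\cos t)+(t-2)\sin t-2w_0\ge0.69t+0.78 .
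\]
Both exceed $0.48t+1.2$. So \eqref{key} gives $w\ge w_0$, a contradiction.

\emph{General $t$.} Suppose that $w<w_0/5$. Then $w<2/5$ and $\Delta_t^2<1/5$. A unit vector $f\in\Dom(A)$ satisfies $\Re\ip f{P_sf}\ge1-s\|Af\|$, so \eqref{var} gives $\Delta_t^2\ge1-t/3$. Hence $t>12/5$. It follows that $2w/t^2<5/36$, so
\[
\eta t\le\tfrac{36}{31}w,\qquad 2\eta\Lambda\le2\eta t^2\le0.93t .
\]
Moreover $-a\le2$, and
\[
b-a=2(1-\cos t+\sin t)-t(1+\cos t+\sin t)\le2(1+\sqrt2)+(\sqrt2-1)t\le2.43t .
\]
Thus \eqref{key} gives $w_0-w\le3.36\,\eta t\le4w$, again a contradiction.
\end{proof}

\subsubsection{A window of one period}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
If $\eta\ge1/2$, Lemma \ref{eta} gives $\Delta_s^2\ge1/(s+1)\ge4/(s+2)^2$ for every $s>0$.

Assume $\eta<1/2$. Take $\lambda$ in the spectrum of $H$ with $|\lambda|=\|H\|\in[1-\eta,1]$, and unit vectors $g_n$ with $(H-\lambda)g_n\to0$. The interval $[t,t+2\pi]$ contains an odd multiple $s$ of $\pi|\lambda|$. We apply Lemma \ref{taylor} at time $s$, where $\zeta=-1$.

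Both $Zg_n$ and $Z^*g_n$ equal $Rg_n+o(1)$. The coefficient of $\ip{g_n}{Zg_n}$ is $-4i\lambda$, so the real part of the linear term tends to zero. Since $\Re\varphi\ge0$ on $i\mathbb R$, we have $\Re\Omega\ge-2$ there. By \eqref{vn},
\[
s^2\Delta_s^2\ge4\lambda^2-4\eta^2\ge4-8\eta .
\]
Multiply by $1-\Delta_s^2\in[0,1]$ and use Lemma \ref{eta}:
\[
s^2\Delta_s^2\ge4(1-\Delta_s^2)-4s\Delta_s^2 .
\]
This is the inequality $(s+2)^2\Delta_s^2\ge4$.
\end{proof}

\subsection{Variance bounds for Markov chains}\label{s:disc}

\begin{proof}[Proof of Theorem \ref{discrete}]
We have $n^2\Var_\mu(\mu_ng)=2\Re\ip g{F(P)g}$, where
\[
F(w)=\frac n2+\sum_{j=1}^{n-1}(n-j)w^j=\frac n2\,\frac{1+w}{1-w}-\frac{w(1-w^n)}{(1-w)^2}.
\]
Put $\lambda=1-\gamma$, $\kappa=F(\lambda)$ and $p=\kappa-F$. The asserted bound is $2\kappa/n^2$. It is attained when $P=\lambda I$ on $L^2_0(\mu)$.

For $w=e^{i\theta}$ and $\xi=|1-w|^2$ we have $\xi F(w)=in\sin\theta+1-w^n$. So $\Im F$ has the sign of $\sin\theta$. Also $F(-1)\le1/2<n/2\le\kappa<n^2/2=F(1)$. By the argument principle, $\lambda$ is the only zero of $p$ in the closed unit disc, and it is simple. Applying \eqref{circle} with $Q=1-\kappa\xi+in\sin\theta$ and $\zeta=w^n$ gives
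\[
\Re\frac1{p(w)}\ge\frac{\kappa\xi-2}{D(\xi)},\qquad D(\xi)=(\kappa^2-n^2/4)\,\xi+n^2-2\kappa>0 .
\]
With $x=\gamma n\ge4$, we have
\begin{equation}\label{dbounds}
\begin{aligned}
2\gamma^2\kappa&\ge x+\lambda(x-2)\ge4,\\
\gamma^3F'(\lambda)+1&=x(1+\lambda^n)-(1+\lambda)(1-\lambda^n)+1\ge x-\lambda .
\end{aligned}
\end{equation}
Let $\alpha=1/(2\gamma F'(\lambda))$. For a real number $\alpha'$ to be chosen, the function
\[
q(w)=\frac1{p(w)}-\alpha\,\frac{1-w+\gamma}{1-w-\gamma}-\alpha'\,\frac{1-w-\gamma}{1-w+\gamma}
\]
is holomorphic near the closed disc. On the circle, $|1-w\pm\gamma|^2$ equals $E_\pm(\xi)=\gamma^2+(1\pm\gamma)\xi$. Since $\kappa\gamma^2\ge2$,
\begin{equation}\label{bracket}
\Re q\ge\frac{\xi-\gamma^2}{E_-}\Bigl[\kappa\frac{E_-}D-\alpha-\alpha'\frac{E_-}{E_+}\Bigr].
\end{equation}
The ratio $E_-/E_+$ decreases in $\xi$. The ratio $E_-/D$ is nondecreasing, because the AM--GM inequality gives
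\[
\lambda(n^2-2\kappa)-\gamma^2\Bigl(\kappa^2-\frac{n^2}4\Bigr)
=\frac{\lambda^2(1+\lambda)}\gamma\Bigl(\sum_{j=0}^{n-1}\lambda^{2j}-n\lambda^{n-1}\Bigr)\ge0 .
\]
By \eqref{dbounds},
\[
2\gamma^2\kappa\,(\gamma^3F'(\lambda)+1)\ge x^2+\lambda(x^2-4x+2)\ge x^2,
\]
which says that $\kappa E_-(0)/D(0)\ge\alpha$. We can therefore choose $\alpha'\ge0$ so that the bracket in \eqref{bracket} vanishes at $\xi=\gamma^2$. The bracket is then nondecreasing in $\xi$, so $\Re q\ge0$ on the circle. Von Neumann's inequality for the contraction $P$ gives $\Re\ip h{q(P)h}\ge0$ for all $h$.

For $g\in L^2_0(\mu)$, define $h,f_1,f_2\in L^2_0(\mu)$ by evaluating $p$, $p/(1-w-\gamma)$ and $p/(1-w+\gamma)$ at $P$ and applying the results to $g$. As in Proposition \ref{cert},
\[
\Re\ip g{p(P)g}=\alpha\bigl(\|Lf_1\|^2-\gamma^2\|f_1\|^2\bigr)+\alpha'\bigl(\|Lf_2\|^2-\gamma^2\|f_2\|^2\bigr)+\Re\ip h{q(P)h}.
\]
Every term on the right is nonnegative, which proves the bound.
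\end{proof}

\subsection{Sharpness of the bounds}\label{s:sharp}
Example \ref{ex} gives equality in Theorem \ref{main}(i) for every $x$, and in the second assertion of Theorem \ref{main}(ii). Since $x\psi(x)\to2$, it also shows that the constant in Theorem \ref{local}(i) cannot be lowered.

For the rotation, $\Delta_s=2|\sin(\gamma s/2)|/(\gamma s)$. So the numerator in Theorem \ref{main}(iii) cannot be increased. The inequality in (iii) requires $|\sin(\gamma s/2)|\ge\gamma s/(\gamma s+2)$. As $s\to\infty$, this confines $\gamma s$ to shrinking neighbourhoods of the odd multiples of $\pi$. Hence the window cannot be shortened.

\begin{example}[No lower bound on $U$ alone]\label{needV}
Let two independent signs $e_1,e_2$ flip at rates $1/2$ and $N/2$. As functions on $\{\pm1\}^2$ they are orthonormal, with $Le_1=-e_1$ and $Le_2=-Ne_2$. Let $V$ be spanned by $e_1+N^{-1/2}e_2$. Then $U$ is spanned by $e_1+N^{1/2}e_2$, and $\gamma_V=\sqrt N$. For all $s\ge1/\gamma_V$,
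\[
(\Delta_s^U)^2=\frac{\psi(s)+N\psi(Ns)}{1+N}\le\frac{1+2\sqrt N}{1+N}.
\]
This tends to zero as $N\to\infty$, so Theorem \ref{local}(ii) fails with $U$ in place of $V$.
\end{example}

\section{Relation to the Cheeger constant}\label{s:cheeger}
Consider a jump process on a standard Borel space with jump kernel $q(y,dz)$ and bounded jump rates. Its Cheeger constant is
\[
\Phi=\inf_{0<\mu(E)\le1/2}\frac1{\mu(E)}\int_Eq(y,E^c)\,\mu(dy).
\]
Xu \cite[Theorem 5]{Xu} proved $\gamma\le7.2\,\Phi$. Inserting Theorem \ref{main} in his argument nearly halves the constant.

\begin{corollary}
For such a process, $\gamma\le3.63\,\Phi$.
\end{corollary}

\begin{proof}
We may assume $\gamma>0$. Let $0<\mu(E)\le1/2$, let $\Phi_E$ be the ratio in the definition of $\Phi$, and let $g$ be the centered and normalized indicator of $E$. The expected number of jumps from $E$ to $E^c$ by time $s$ is $s\mu(E)\Phi_E$. Hence $\ip g{P_sg}\ge1-2s\Phi_E$, and \eqref{var} gives $\Delta_t^2\ge1-2\Phi t/3$. At $t=2.92/\gamma$, Theorem \ref{main}(i) gives $\Delta_t^2\le\rho(2.92)<0.4635$. Combining the two bounds proves the claim.
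\end{proof}

\appendix
\section{Omitted details}

\subsection{The crossing point}

\begin{lemma}\label{cross}
The function $d(x)=x-2+e^{-x}+\cos x=\frac12x^2(\psi(x)-\rho(x))$ has a unique positive zero $x_*$. It is negative before $x_*$ and positive afterwards, and $2.92<x_*<3$.
\end{lemma}

\begin{proof}
We have $d(0)=d'(0)=0$ and $d''(x)=e^{-x}(1-e^x\cos x)$. The function $e^x\cos x$ increases on $[0,\pi/4]$ and decreases on $[\pi/4,\pi]$. So $d''$ changes sign once on $(0,\pi]$, from negative to positive. Thus $d$ is negative up to its inflection point and convex from there to $\pi$, and it has at most one zero in $(0,\pi]$. Finally, $d(2.92)=-0.0016\ldots$, and clearly $d>0$ on $[3,\infty)$.
\end{proof}

\subsection{The scalar inequality near the crossing point}
At $x=x_*$, both sides of \eqref{scalar} vanish at $v=x$. The choice of $B$ is then forced, and \eqref{envelope} is too weak near that point. We use power series instead. The notation is that of Proposition \ref{large}.

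\begin{lemma}\label{window}
If $x\ge x_*$ and $\kappa<2$, there is $B\in[\alpha,4]$ such that \eqref{scalar} holds for $\xi=v^2\le2x^2$.
\end{lemma}

\begin{proof}
We have $2.92<x<2.95$. Put $\beta=(\sin x)/x$. Each of the following quantities is monotone on this interval, and evaluation at the endpoints gives
\begin{gather*}
8.52\le x^2\le8.71,\qquad0.230\le k\le0.232,\qquad\tau\ge1.185,\\
0\le\beta\le0.076,\qquad1+\cos x\le0.025 .
\end{gather*}
In particular $\alpha<3.7$. Also $d=d(x)=\kappa-1+\cos x$ lies in $[0,0.025]$.

\emph{Step 1: choice of $B$.} Define entire functions of $\xi=v^2$ by
\begin{align*}
C(\xi)&=\frac{1-\cos v}{v^2}=\sum_{j\ge0}\frac{(-\xi)^j}{(2j+2)!},\\
J(\xi)&=p(iv)p(-iv)=k^2-\sum_{j\ge0}\Bigl(2k-\frac1{j+2}\Bigr)\frac{(-\xi)^j}{(2j+2)!}.
\end{align*}
The second expansion follows from \eqref{piv}, which gives
\[
J=k^2-2kC+(v^2+2-2\cos v-2v\sin v)/v^4.
\]
Since $p(x)=0$, we have $J(-x^2)=0$. So the functions
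\[
M(\xi)=\frac{C(x^2)-C(\xi)}{\xi-x^2},\qquad N(\xi)=\frac{J(\xi)}{\xi+x^2}
\]
are entire, and $N>0$ on $[0,\infty)$. As $k-C(x^2)=d/x^2\ge0$,
\[
\Re\frac1{p(iv)}=\frac{k-C(\xi)}{J(\xi)}\ge\frac{\xi-x^2}{\xi+x^2}\,\frac{M(\xi)}{N(\xi)}.
\]
Take
\[
B=\frac{M(x^2)}{N(x^2)}=\frac{2-2\cos x-x^2\beta}{(1-\beta)^2+d^2/x^2}.
\]
Then
\[
0\le4-B=\frac{2(1+\cos x)+(x^2-8)\beta+4\beta^2+4d^2/x^2}{(1-\beta)^2+d^2/x^2}\le\frac{0.128}{0.8537}<0.15 ,
\]
so $\alpha<3.85\le B\le4$.

It suffices to prove that $M-BN$ increases on $[0,17.5]\supset[0,2x^2]$, since it then has the sign of $\xi-x^2$. We have
\[
M-BN=\frac B{3.85}(M-3.85N)-\Bigl(\frac B{3.85}-1\Bigr)M .
\]
We show that $M$ decreases and $M-3.85N$ increases on this interval.

\emph{Step 2: the coefficients.} Dividing the series term by term gives
\[
M(\xi)=\sum_{j\ge0}\frac{m_j(-\xi)^j}{(2j+4)!},\qquad N(\xi)=\sum_{j\ge0}\frac{n_j(-\xi)^j}{(2j+4)!},
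\]
where
\[
m_j=\sum_{l\ge0}\frac{(2j+4)!\,(-x^2)^l}{(2j+2l+4)!},\qquad
n_j=\sum_{l\ge0}\frac{(2j+4)!\,x^{2l}}{(2j+2l+4)!}\Bigl(2k-\frac1{j+l+3}\Bigr).
\]
The first series alternates with decreasing terms, so $0.84\le m_j\le1$ for $j\ge1$. The second has positive terms. For $j\ge5$, its first term and a geometric majorant give
\[
0.335\le n_j\le\frac{0.464}{1-8.71/240}<0.5.
\]
The coefficients satisfy
\[
m_j=1-\frac{x^2m_{j+1}}{(2j+5)(2j+6)},\qquad
n_j=2k-\frac1{j+3}+\frac{x^2n_{j+1}}{(2j+5)(2j+6)}.
\]
Start from $m_5\in[0,1]$ and $n_5\in[0,0.5]$, insert the bounds on $x^2$ and $k$, and round outwards at each step. With $e_j=3.85n_j-m_j$, we obtain
\[
\begin{array}{c|c|c|c}
j&m_j&n_j&e_j\\\hline
4&[0.9521,\ 1]&[0.3171,\ 0.3451]&\le0.377\\
3&[0.9340,\ 0.9386]&[0.3137,\ 0.3202]&\ge0.269\\
2&[0.9091,\ 0.9116]&[0.2896,\ 0.2950]&\le0.227\\
1&[0.8582,\ 0.8617]&[0.2540,\ 0.2599]&\ge0.116
\end{array}
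\]
For $j\ge5$ we have $0.28\le e_j\le1.1$.

\emph{Step 3: monotonicity.} Let $0\le\xi\le17.5$. The series
\[
-M'(\xi)=\sum_{j\ge1}\frac{jm_j(-\xi)^{j-1}}{(2j+4)!}
\]
alternates, and the ratio of the moduli of consecutive terms is at most $2\cdot17.5/(0.84\cdot56)<1$. Hence $M'\le0$. Next,
\[
(M-3.85N)'(\xi)=\sum_{j\ge1}\frac{je_j(-\xi)^{j-1}}{(2j+4)!}.
\]
The part with $j\ge5$ alternates, begins with a nonnegative term, and has ratios at most $\frac65\cdot\frac{1.1}{0.28}\cdot\frac{17.5}{240}<1$. It is therefore nonnegative, and
\[
720\,(M-3.85N)'(\xi)\ge0.116-\frac{0.227}{28}\,\xi+\frac{0.269}{1680}\,\xi^2-\frac{0.377}{166320}\,\xi^3 .
\]
The derivative of this cubic on $[0,17.5]$ is at most $-0.227/28+35\cdot0.269/1680<0$. Its value at $17.5$ exceeds $0.116-0.1419+0.0490-0.0122>0$. So $M-3.85N$ is increasing, as required.
\end{proof}

\end{document}
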